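# Warm Starts from Stored Inverses: Nearly Quadratic Reoptimization When Few Variables Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cost of solving a linear or convex quadratic program in $n$ variables after a related instance has been solved. From the original instance we store one inverse Newton matrix for each bit of accuracy. The right-hand side and cost vector may then change by any amount, and the matrices by terms of bounded rank, provided the constraints keep full row rank. Suppose that in some solution of the new instance the formerly positive variables have grown by a bounded factor on average, and at most $r$ of them have lost more than half their value. We give a deterministic method that satisfies the linear optimality equations exactly, and the sign and complementarity conditions to relative accuracy $\epsilon$, in $\tilde O((n^2+nr^2)\log(1/\epsilon))$ real arithmetic operations. For $r\le\sqrt n$, each bit of accuracy costs as much as polylogarithmically many dense matrix-vector products. The $r$ variables need not be known, and the bound involves no condition number, nondegeneracy assumption, or fast matrix multiplication.

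**Key words.** warm start, reoptimization, interior-point methods, linear programming, quadratic programming

**AMS subject classifications.** 90C51, 90C05, 90C20

## 1. Introduction

This paper concerns the work that can be saved when a linear program (LP) or convex quadratic program (QP) has been solved and its data then change. Often most variables keep roughly their old values, while a few enter or leave the support of the solution. One would like the cost of reoptimization to be governed by those few.

Yıldırım and Wright [16] analyzed warm starts that return to a stored interior-point iterate and correct it. For a sufficiently small perturbation of relative size $\delta$ in the right-hand side and costs, they obtained a bound of $O(\sqrt n\log(\mathcal C^2\delta/\epsilon))$ iterations, where $\mathcal C$ is a condition number. Related strategies are studied in [8, 10], and others that start from the old solution in [1, 2, 15]. The saving in this bound lies inside the logarithm, and each remaining bit of accuracy costs as much as in a cold start. For dense LPs that cost is now $n^{\omega+o(1)}$ expected operations, where $\omega$ is the exponent of matrix multiplication; see Cohen, Lee, and Song [5] and Jiang, Kyng, and Zöcklein [9].

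We show that a warm start can reduce the cost per bit to $\tilde O(n^2+nr^2)$, where $\tilde O$ hides powers of $\log n$. Here $r$ counts the formerly positive primal and dual variables that lose more than half their value. We assume that the formerly positive variables grow by a bounded factor on average, that the matrices change by bounded rank, and that certain inverses computed from the original instance have been stored. If both instances have unique, strictly complementary solutions, the method also finds the exact solution.

For comparison, a simplex method that has the old tableau and makes only $r$ pivots uses $O(n^2+nr^2)$ operations. Classical pivot rules, however, can need exponentially many pivots [12]. We know of no earlier warm-start guarantee for general LP that lowers the exponent of $n$ while allowing polynomially many unknown changes of basis. Fast reevaluation of a fixed basis is treated in [6].

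The main device is a logarithmic barrier that is switched off for any variable retaining a quarter of its old value. With this barrier, only $O(r)$ variables need rescaling at any time, so every Newton matrix is a low-rank modification of a stored one.

Our inner routine owes much to [9]. That paper uses one inverse for each constant-factor reduction of the gap, parametrizes a primal-dual pair by its difference, and exploits an $\ell_1$ bound to recenter by mirror descent in $\tilde O(n^2)$ time. Its routine is randomized, works to high accuracy, and takes an explicit matrix. Ours is deterministic, needs only constant accuracy, and leaves the low-rank term in factored form.

The parametrization goes back to Minty [14]. We also use the mirror map of Ghai, Hazan, and Singer [7], and partial updating as in Karmarkar [11]. Alternating a coarse routine with rescaling recalls Chubanov [3], and finding a few important constraints by reweighting recalls Clarkson [4]. Barriers of bounded support are familiar in contact mechanics [13]. The proofs below are self-contained.

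Section 2 fixes notation. Section 3 states the main theorem and derives it from a proposition about a single stage. Sections 4 and 5 prove that proposition. Section 6 treats exact solutions and compares the method with other strategies, and section 7 concludes.

## 2. Preliminaries: Reference points, Newton corrections, checkpoints

The perturbed instance is

$$\min_x\ f(x)=c^Tx+\tfrac12x^THx\quad\text{s.t. } Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $H$ is symmetric positive semidefinite. LP is the case $H=0$. A *solution* is a triple $(x,y,s)$ with $(x,s)\ge0$, $x^Ts=0$, and

$$Ax=b,\qquad A^Ty+s-Hx=c. \tag{2.1}$$

The original instance $(A^0,H^0,b^0,c^0)$ has the same dimensions and satisfies the same assumptions. The differences $A-A^0$ and $H-H^0$ are given as sums of rank-one matrices, with $\ell\le2n$ terms in all. Thus $\ell=0$ when only $b$ and $c$ change.

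We count operations on real numbers, including comparisons, square roots, exponentials, and logarithms. The norm $\|\cdot\|$ is Euclidean. Scalar functions and quotients of vectors are taken componentwise.

A *reference* consists of a set $B\subseteq\{1,\dots,n\}$ and a vector $v>0$. The main example comes from a strictly complementary solution of the original instance, with $B=\{j:x_j^0>0\}$ and $v=x^0+s^0$. We rename the variables by

$$(w_j,z_j)=(x_j,s_j)\ \ (j\in B),\qquad (w_j,z_j)=(s_j,x_j)\ \ (j\notin B),$$

so that the reference predicts $w=v$ and $z=0$.

**Definition 2.1.** Let $r\in\{1,\dots,n\}$, $\Gamma\ge1$, and $g>0$. A solution $(w^*,z^*,y^*)$ of the perturbed instance is *$(r,\Gamma,g)$-close* to the reference if

$$w_j^*\ge v_j/2\quad\text{for all but at most } r \text{ indices } j, \tag{2.2a}$$

$$\sum_j w_j^*/v_j\le\Gamma n, \tag{2.2b}$$

$$v^Tz^*\le g. \tag{2.2c}$$

Indices with $w_j^*<v_j/2$ are called *exceptional*.

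For example, (2.2b) holds with $\Gamma=3$ if $r$ of the ratios $w_j^*/v_j$ are at most $n/r$ and the rest are at most 2. Condition (2.2c) only sets the scale on which accuracy is measured.

In the new variables, (2.1) reads

$$Pw+Qz+Uy=h, \tag{2.3}$$

a system of $n+m$ equations. We write $M=[P\ \ Q\ \ U]$, and $M^0$ for the corresponding matrix of the original instance. The difference of any two points satisfying (2.3) obeys

$$\Delta w^T\Delta z=\Delta x^T\Delta s=\Delta x^TH\Delta x\ge0. \tag{2.4}$$

For a point satisfying (2.3), define the convex function

$$\operatorname{err}(w,z)=(w^*)^T|z|+(z^*)^T|w|+(x-x^*)^TH(x-x^*).$$

With $\Delta x=x-x^*$, we have

$$x^Ts=(s^*)^Tx+(x^*)^Ts+\Delta x^TH\Delta x,\qquad f(x)-f(x^*)=(s^*)^Tx+\tfrac12\Delta x^TH\Delta x.$$

Hence

$$\max\{|x^Ts|,\ |f(x)-f(x^*)|\}\le\operatorname{err}(w,z). \tag{2.5}$$

Given a vector $d>0$ and a scalar $\mu>0$, put $D=\operatorname{diag}(d)$ and

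$$\Sigma(d,\mu)=\begin{bmatrix}D&0\\-\mu D^{-1}&0\\0&I\end{bmatrix},\qquad J=M\Sigma(d,\mu).$$

The square matrix $J$ is nonsingular. Indeed, if $J(R,y)=0$, then (2.4) gives $-\mu\|R\|^2\ge0$. So $R=0$, whence $A^Ty=0$ and $y=0$.

For any pair $(w,z)$, the system

$$J\begin{bmatrix}R\\-\hat y\end{bmatrix}=Pw+Qz-h \tag{2.6}$$

defines its *correction* $R$. The *corrected point*

$$(\hat w,\hat z,\hat y)=(w-DR,\ z+\mu D^{-1}R,\ \hat y) \tag{2.7}$$

satisfies (2.3) and depends affinely on $(w,z)$. This is the Newton step correction of [16, section 5], except that the Newton matrix is evaluated at $(d,\mu/d)$ rather than at the pair being corrected.

Finally, let $J_0=M^0\Sigma(v,\mu)$. The *checkpoint for $\mu$* consists of the matrices $J_0^{-1}$ and $J_0^{-1}M^0$. It occupies $O(n^2)$ space, costs one inversion and one matrix product, and does not depend on the perturbation.

## 3. Warm starts and reduced complexity

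Our main result is the following.

**Theorem 3.1.** *Suppose that the perturbed instance has a solution that is $(r,\Gamma,g)$-close to the reference. Let $\epsilon\in(0,1/2]$, $N=\Gamma n$, and $L=\ln N+10$. Assume that checkpoints are stored for all powers of two in $[\epsilon g/(48N),\,2g/N]$. Given $r$, $\Gamma$, $g$, and $\epsilon$, a deterministic algorithm computes a point satisfying (2.1) and*

$$w\ge-\epsilon v,\qquad z\ge-\frac{\epsilon g}{n\,v},\qquad |x^Ts|\le\epsilon g,\qquad |f(x)-f(x^*)|\le\epsilon g \tag{3.1}$$

*in*

$$O\Big(\big((1+\ell)N^2+Nr^2\big)\,L^5\log(1/\epsilon)\Big)$$

*operations.*

Through section 5, we fix one close solution and keep the notation $N$ and $L$. The algorithm proceeds in stages, halving $\mu$ after each one. It maintains a scaling $d$ that satisfies

$$\sum_j\left(\frac{w_j^*}{d_j}+\frac{z_j^*d_j}{\mu}\right)\le71N,\qquad \#\{j:d_j\ne v_j\}\le15r. \tag{3.2}$$

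The first condition says that the scaled solution is small in the $\ell_1$ norm. The second says that $J$ is a low-rank modification of $J_0$. The effect of one stage is described by the next result, which is proved in sections 4 and 5.

**Proposition 3.2.** *Suppose that (3.2) holds and the checkpoint for $\mu$ is available. Put $\nu=N\mu/r$. In $O(((1+\ell)N^2+Nr^2)L^5)$ operations one can compute $\bar w>0$ and $\bar z\ge0$, together with their correction $\bar R$ and corrected point $(\hat w,\hat z,\hat y)$, such that*

$$\bar w_j\ge(4/v_j+\bar z_j/\nu)^{-1}\quad\text{for all } j, \tag{3.3a}$$

$$(w^*)^T\bar z+(z^*)^T\bar w+(\hat x-x^*)^TH(\hat x-x^*)\le7N\mu, \tag{3.3b}$$

$$\|\bar R\|_\infty\le1/150. \tag{3.3c}$$

**Algorithm 1.** Let $\mu_0$ be the power of two in $[g/N,2g/N)$. Set $d^0=v$ and $K=\lceil\log_2(48/\epsilon)\rceil$. For $k=0,\dots,K-1$:

1. Apply Proposition 3.2 to $(d^k,\mu_k)$, with $\nu_k=N\mu_k/r$. Denote the results by $(\bar w^k,\bar z^k)$ and $(\hat w^k,\hat z^k,\hat y^k)$.
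2. Set $d_j^{k+1}=\min\{v_j,\ \nu_k/\bar z_j^k\}$, where $\nu_k/0=\infty$, and set $\mu_{k+1}=\mu_k/2$.

Return the average of the points $(\hat w^k,\hat z^k,\hat y^k)$ with weights proportional to $4^k$.

A single corrected point may violate the sign constraints substantially. The final average repairs this, because the violation at each stage is covered by the slack of the stage before.

*Proof of Theorem 3.1.* We first verify (3.2) by induction. For $k=0$, the sum is at most $2N$ by (2.2b) and (2.2c). Suppose that (3.2) holds at stage $k$. Since $1/d_j^{k+1}=\max\{1/v_j,\bar z_j^k/\nu_k\}$, we obtain from (3.3a) that

$$d^{k+1}\le5\bar w^k,\qquad \frac1{d^{k+1}}\le\frac1v+\frac{\bar z^k}{\nu_k}. \tag{3.4}$$

Using (2.2b), $\nu_k\ge\mu_k$, and (3.3b), we find

$$\sum_j\left(\frac{w_j^*}{d_j^{k+1}}+\frac{z_j^*d_j^{k+1}}{\mu_{k+1}}\right)\le N+\frac{(w^*)^T\bar z^k+10(z^*)^T\bar w^k}{\mu_k}\le71N.$$

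If $d_j^{k+1}\ne v_j$, then $\bar z_j^k>\nu_k/v_j$. If in addition $j$ is not exceptional, then $w_j^*\bar z_j^k>\nu_k/2$. Because $(w^*)^T\bar z^k\le7N\mu_k=7r\nu_k$, there are at most $14r$ such indices. Adding the exceptional indices gives (3.2) at stage $k+1$.

Every $\mu_k$ used lies in the stated interval, so the operation count follows from Proposition 3.2.

We turn to the returned point $(w,z,y)$, which satisfies (2.3) because it is an average of corrected points. The average of the $\mu_k$ with the same weights is

$$\bar\mu=\frac{3\mu_0}{2^K+1}\le\frac{\epsilon g}{8N}.$$

By (2.7), (3.2), (3.3b), and (3.3c),

$$\operatorname{err}(\hat w^k,\hat z^k)\le7N\mu_k+\frac{71N\mu_k}{150}\le8N\mu_k .$$

Convexity gives $\operatorname{err}(w,z)\le\epsilon g$, and (2.5) yields the last two inequalities of (3.1).

For the first two, set $\bar z^{-1}=0$. From (2.7), (3.3c), (3.4), and $\mu_k/\nu_{k-1}\le1/2$ for $k\ge1$, we have

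$$\hat w^k\ge\frac{d^{k+1}}5-\frac{d^k}{150},\qquad \hat z^k\ge\bar z^k-\frac{\bar z^{k-1}}{300}-\frac{\mu_k}{150\,v}.$$

Multiply by $4^k$ and sum over $k$. Each $d^k$ with $k\ge1$, and each $\bar z^k$ with $k\ge0$, receives a positive coefficient. Therefore

$$w\ge-\frac{v}{150\cdot4^{K-1}}\ge-\epsilon v,\qquad z\ge-\frac{\bar\mu}{150\,v}\ge-\frac{\epsilon g}{n\,v}.\qquad∎$$

## 4. Newton corrections for a truncated barrier

In this section and the next, $d$ and $\mu$ are fixed and satisfy (3.2), and $\nu=N\mu/r$.

### 4.1. The truncated barrier

We replace the centering condition $w_jz_j=\mu$ by

$$w_j>0,\qquad z_j=\nu\max\left\{\frac1{w_j}-\frac4{v_j},\ 0\right\}. \tag{4.1}$$

This corresponds to a barrier that equals $\nu(4w_j/v_j-\ln w_j)$ for $w_j\le v_j/4$ and is constant beyond that value. Every point of the curve (4.1) satisfies

$$w_jz_j\le\nu,\qquad w_j\ge(4/v_j+z_j/\nu)^{-1}. \tag{4.2}$$

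If $j$ is not exceptional and $z_j>0$, then $w_j<v_j/4\le w_j^*/2$. Consequently, whenever (4.1) holds for all $j$,

$$w^Tz\le\tfrac12(w^*)^Tz+r\nu. \tag{4.3}$$

The ordinary barrier with weight $\nu$ would give $w^Tz=n\nu$. The replacement of $n$ by $r$ in (4.3) is what limits the number of rescaled variables.

Introduce the scaled variables

$$p=D^{-1}w,\qquad q=Dz/\mu,\qquad u=p-q,$$

and define $p^*,q^*,u^*$ in the same way from the close solution. By (3.2),

$$\|u^*\|_1\le71N. \tag{4.4}$$

Along the curve (4.1), $u_j$ increases strictly from $-\infty$ to $\infty$ as $w_j$ increases. Hence each $u\in\mathbb R^n$ determines a unique pair $(w,z)$ satisfying (4.1). Each of its components is found by solving at most one quadratic equation.

Let $R(u)$ be the correction of this pair, and let $\hat x$ be the $x$-part of its corrected point. Define the nonnegative quantities

$$G(u)=\frac{(w^*)^Tz+(z^*)^Tw}{\mu},\qquad \psi(u)=\frac{(\hat x-x^*)^TH(\hat x-x^*)}{\mu}.$$

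**Lemma 4.1.** *The map $u\mapsto u-R(u)$ is nonexpansive. Moreover, for every $u$,*

$$R(u)^T(u-u^*)\ge\|R(u)\|^2+\tfrac12G(u)+\psi(u)-N, \tag{4.5}$$

$$\|R(u)\|\le\|u-u^*\|+\sqrt N. \tag{4.6}$$

*Proof.* In scaled variables the corrected point is $(p-R,\,q+R)$. Applying (2.4) to this point and the close solution gives $(p-p^*-R)^T(q-q^*+R)=\psi$. Equivalently,

$$R^T(u-u^*)=\|R\|^2+\psi-(p-p^*)^T(q-q^*).$$

Since $(p^*)^Tq^*=0$, inequality (4.3) gives

$$-(p-p^*)^T(q-q^*)=G-p^Tq\ge\tfrac12G-r\nu/\mu=\tfrac12G-N.$$

This proves (4.5). It follows that $\|R\|^2\le\|R\|\,\|u-u^*\|+N$, which implies (4.6).

Now take two values of $u$, and let $\Delta$ denote differences. By (2.4), $(\Delta p-\Delta R)^T(\Delta q+\Delta R)\ge0$. The curves (4.1) are nonincreasing, so $\Delta p^T\Delta q\le0$. Thus $\Delta R^T\Delta u\ge\|\Delta R\|^2$, and hence $\|\Delta u-\Delta R\|\le\|\Delta u\|$. ∎

### 4.2. Corrections from a checkpoint

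We next express the correction in terms of the stored matrices.

**Lemma 4.2.** *In $O((1+\ell)n^2+nr^2)$ operations one can compute a matrix $Z$, matrices $W_1,W_2$ with $O(r+\ell)$ columns, and a vector $a$, such that the solution of (2.6) is*

$$\begin{bmatrix}R\\-\hat y\end{bmatrix}=(Z-W_1W_2^T)\begin{bmatrix}w\\z\\0\end{bmatrix}-a. \tag{4.7}$$

*Proof.* Write $M-M^0=X_0Y_0^T$, where the factors have at most $2\ell$ columns. We form

$$Z=J_0^{-1}M=J_0^{-1}M^0+(J_0^{-1}X_0)Y_0^T$$

in $O((1+\ell)n^2)$ operations. Then

$$J_0^{-1}J=I+(J_0^{-1}X_0)\,Y_0^T\Sigma(v,\mu)+Z\big(\Sigma(d,\mu)-\Sigma(v,\mu)\big).$$

The last term has at most $15r$ nonzero columns, each a combination of two columns of $Z$. Thus $J_0^{-1}J=I+XY^T$, where $Y$ consists of at most $2\ell$ general columns and at most $15r$ coordinate vectors.

The matrix $I+Y^TX$ has the same determinant as $I+XY^T$ and is therefore nonsingular. Put $W_1=X(I+Y^TX)^{-1}$. The Woodbury formula gives

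$$J^{-1}=(I-W_1Y^T)J_0^{-1},$$

so (4.7) holds with $W_2^T=Y^TZ$ and $a=J^{-1}h$.

Computing $W_1$ costs $O(n(r+\ell)^2)=O(\ell n^2+nr^2)$. The coordinate vectors in $Y$ merely select rows of $Z$, so $W_2$ costs $O(\ell n^2+rn)$. The vector $a$ costs $O(n^2)$. ∎

We never form the product $W_1W_2^T$, which would take about $n^2r$ operations.

## 5. One stage

Inequality (4.5) shows that $G$ will be small on average if $R(u)^T(u-u^*)$ is small on average. In view of (4.4), this is a task for mirror descent in the $\ell_1$ geometry.

We take $\tilde O(\sqrt N)$ steps, and so cannot afford a product with $Z$ at each one. Two modifications resolve this. Small components are updated only when they have moved appreciably. The few large components, for which an explicit step would be unstable, are treated implicitly.

Set

$$\Lambda=1100NL,\qquad T=300L,\qquad \kappa=\sqrt{N/\Lambda}.$$

**Algorithm 2.** Start with vectors $\theta=\tilde u=0$ and time $t=0$. While $t<T$:

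1. Put $u=\sinh\theta$. For each $j$ with $|\tilde u_j-u_j|>\kappa\sqrt{\cosh\theta_j}$, set $\tilde u_j=u_j$. We call this a *refresh* of $j$.
2. Put $\lambda_j=\sqrt N/\cosh\theta_j$ and $S=\{j:\lambda_j<4\}$. Find $u'$ with $u'_j=\tilde u_j$ for $j\notin S$ and
$$\sum_{j\in S}\big(u_j-u'_j-R_j(u')/\lambda_j\big)^2\le N. \tag{5.1}$$
3. Put $R=R(u')$ and $\tau=1/(\sqrt N+\|R\|)$. Replace $\theta$ by $\theta-\tau R$ and $t$ by $t+\tau$.

Let $(\bar w,\bar z)$ be the average, with weights proportional to $\tau$, of the pairs $(w,z)$ determined by the vectors $u'$. Return this average with its correction and corrected point.

Step 2 is carried out by starting from $u'_S=u_S$ and repeating, simultaneously for all $j\in S$,

$$u'_j\leftarrow\frac{u'_j-R_j(u')+\lambda_ju_j}{1+\lambda_j}. \tag{5.2}$$

By Lemma 4.1, this map is a contraction with factor at most $1/(1+\min_{j\in S}\lambda_j)$. The left side of (5.1) vanishes at its fixed point, so step 2 is well defined.

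### 5.1. Accuracy

In the following, sums without an index range over the steps taken so far. The quantities $R$, $G$, and $\psi$ are evaluated at $u'$.

**Proposition 5.1.** *Throughout Algorithm 2 we have $\sum_j\cosh\theta_j\le\Lambda$, $\|\theta\|_\infty\le2L$, and*

$$\sum\tau\big(\|R\|^2+G+2\psi\big)\le284NL+6Nt. \tag{5.3}$$

*The algorithm stops after at most $4(T+1)\sqrt N$ steps, and its output satisfies (3.3).*

*Proof.* Define

$$\Phi(\theta)=\sum_j\cosh\theta_j-(u^*)^T\theta.$$

Suppose that $\sum_j\cosh\theta_j\le\Lambda$ has held at the start of every step up to the present one, as it does initially. We have $|\tau R_j|\le1$, and $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. Therefore

$$\Phi(\theta-\tau R)-\Phi(\theta)\le-\tau R^T(u-u^*)+\tau^2\sum_jR_j^2\cosh\theta_j. \tag{5.4}$$

Since $\tau\cosh\theta_j\le1/\lambda_j$ for all $j$, and $\lambda_j\ge4$ outside $S$,

$$\tau\sum_jR_j^2\cosh\theta_j\le\sum_{j\in S}\frac{R_j^2}{\lambda_j}+\frac14\|R\|^2. \tag{5.5}$$

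Let $\eta_j=u_j-u'_j-R_j/\lambda_j$ for $j\in S$, and $\eta_j=u_j-u'_j$ otherwise. By (5.1) and the refresh rule, $\|\eta\|^2\le N+\kappa^2\Lambda=2N$. Hence

$$R^T(u-u')=\sum_{j\in S}\frac{R_j^2}{\lambda_j}+R^T\eta\ge\sum_{j\in S}\frac{R_j^2}{\lambda_j}-\frac14\|R\|^2-2N.$$

Add (4.5), applied at $u'$, and substitute the result and (5.5) into (5.4). The sums over $S$ cancel, leaving

$$\Phi(\theta-\tau R)-\Phi(\theta)\le-\frac\tau2\big(\|R\|^2+G+2\psi\big)+3N\tau. \tag{5.6}$$

Since $\Phi(0)=n$ and $t\le T+1$, the new iterate has $\Phi\le n+3N(T+1)\le901NL$. Let $\sigma$ be its value of $\sum_j\cosh\theta_j$. Then $\|\theta\|_\infty\le\ln(2\sigma)$, and (4.4) gives

$$\sigma-71N\ln(2\sigma)\le901NL.$$

The left side is increasing for $\sigma\ge71N$. Because $\ln(2\Lambda)\le2L$, its value at $\sigma=\Lambda$ is at least $958NL$. Thus $\sigma\le\Lambda$ and $\|\theta\|_\infty\le2L$, which completes the induction.

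It follows that $\Phi\ge n-142NL$ at all times. Summing (5.6) now gives (5.3).

In particular, $\sum\tau\|R\|^2\le7N(T+1)$. By the Cauchy–Schwarz inequality, the number of steps is

$$\sum\tau\big(\sqrt N+\|R\|\big)\le(1+\sqrt7)(T+1)\sqrt N\le4(T+1)\sqrt N.$$

It remains to verify (3.3). The lower bound on $w_j$ in (4.2) is a convex function of $z_j$, so averaging gives (3.3a).

At termination $t\ge300L$, and the right side of (5.3) is at most $7Nt$. As functions of the pair $(w,z)$, $G$ is linear and $\psi$ is convex. This gives (3.3b).

Finally, the correction is affine in $(w,z)$, so

$$\bar R=\frac1t\sum\tau R=-\frac\theta t .$$

Thus $\|\bar R\|_\infty\le2L/(300L)$, which is (3.3c). ∎

### 5.2. Cost

We first bound the number of refreshes.

**Lemma 5.2.** *Algorithm 2 makes $O(NL^2)$ refreshes.*

*Proof.* Let $\varphi(\xi)=\int_0^\xi\sqrt{\cosh\zeta}\,d\zeta$. We use the inequalities $\varphi'\ge1$ and $\cosh(\xi+\delta)\le e^{|\delta|}\cosh\xi$.

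Let $\tilde\theta_j$ be the value of $\theta_j$ at its last refresh, or zero if there has been none. Suppose that $|\varphi(\theta_j)-\varphi(\tilde\theta_j)|<\kappa/2$. Then $|\theta_j-\tilde\theta_j|<1/2$, and

$$|u_j-\tilde u_j|=\left|\int_{\tilde\theta_j}^{\theta_j}\sqrt{\cosh\xi}\;\varphi'(\xi)\,d\xi\right|\le e^{1/4}\sqrt{\cosh\theta_j}\;\frac\kappa2 .$$

No refresh occurs in this case. Each refresh of $j$ therefore requires $\varphi(\theta_j)$ to have moved by at least $\kappa/2$ since the previous one.

In one step, the total movement of the numbers $\varphi(\theta_j)$ is at most

$$e^{1/2}\tau\sum_j|R_j|\sqrt{\cosh\theta_j}\le2\tau\|R\|\sqrt\Lambda\le2\sqrt\Lambda.$$

The number of refreshes is thus at most $4\sqrt\Lambda/\kappa=O(\sqrt NL)$ times the number of steps, which is also $O(\sqrt NL)$. ∎

*Proof of Proposition 3.2.* By Proposition 5.1, only the operation count remains. Compute the representation (4.7), and put $\rho=r+\ell$.

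We maintain the product of $Z$ with $(\tilde w,\tilde z,0)$, where $(\tilde w,\tilde z)$ is the pair determined by $\tilde u$. This costs $O(n^2)$ initially and $O(n)$ for each refresh, hence $O(N^2L^2)$ in total.

Now consider one step. Proposition 5.1 gives

$$|S|\le4\Lambda/\sqrt N=O(\sqrt NL),\qquad \min_j\lambda_j\ge\sqrt N/\Lambda.$$

Since $u'$ and $\tilde u$ differ only on $S$, the whole vector $R(u')$ can be evaluated in $O(n|S|+n\rho)$ operations. We do this once before and once after the iteration (5.2).

During that iteration only $R_S$ is needed. We form the $|S|\times2|S|$ submatrix of $Z-W_1W_2^T$ that maps changes in $(w_S,z_S)$ to changes in $R_S$, at a cost of $O(|S|^2\rho)$. Each pass of (5.2) then costs $O(|S|^2)$.

A pass changes $u'_j$ by

$$\frac{\lambda_j}{1+\lambda_j}\big(u_j-u'_j-R_j(u')/\lambda_j\big).$$

Hence (5.1) holds at any iterate from which the change has norm at most $\sqrt N/(1+\Lambda/\sqrt N)$. The first change has norm at most $\|R(u')\|$. This is $O(NL)$ by (4.4) and (4.6), because initially $\|u'-u\|\le\sqrt N$ and $\|u\|_1\le\Lambda$.

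Successive changes contract by a factor of at most $1/(1+\sqrt N/\Lambda)$. Therefore $O(\sqrt NL^2)$ passes suffice, and one step costs $O(N^{3/2}L^4+N\rho L^2)$.

All steps together cost $O(N^2L^5+N^{3/2}\rho L^3)$. Since $N^{3/2}r\le N^2+Nr^2$, the stated bound follows. ∎

## 6. Exact solutions and comparison with other strategies

### 6.1. Exact solutions

The scaling in Algorithm 1 eventually reveals which variables have entered the support.

**Corollary 6.1.** *Suppose that each of the two instances has a unique solution, and that both solutions are strictly complementary. Let the reference come from the original solution, and let the new solution be $(r,\Gamma,g)$-close to it. Let $\zeta$ be the smallest positive number among $1$, the ratios $w_j^*/v_j$, and the ratios $v_jz_j^*/g$. Then the exact solution can be computed in $O(\log(2N/\zeta))$ stages, each with the cost in Proposition 3.2, provided checkpoints are stored for these stages and for $\mu=0$.*

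*Proof.* Let $F_k=\{j:d_j^k<2^{-k/2}v_j\}$, and suppose that $2^{k/2}>142N/\zeta$.

If $w_j^*>0$, then (3.2) gives $d_j^k\ge\zeta v_j/(71N)$, so $j\notin F_k$. If $z_j^*>0$, it gives

$$d_j^k\le\frac{71N\mu_k}{z_j^*}\le\frac{142\cdot2^{-k}v_j}{\zeta},$$

so $j\in F_k$. Thus $F_k$ is the support of $z^*$.

Set $w_j=0$ for $j\in F_k$ and $z_j=0$ for $j\notin F_k$. Then (2.3) becomes a square system satisfied by the solution. This system is nonsingular, since otherwise strict complementarity would allow a small move to a second solution.

The same argument for the original instance shows that $J_0$ is nonsingular at $\mu=0$. Up to column scaling, our system differs from that matrix in $O(r)$ columns and by a term of rank at most $2\ell$. It can therefore be solved as in Lemma 4.2.

The number $\zeta$ need not be known. Since $|F_k|\le15r$ always, we can attempt this solve after every stage and test the signs of the result. ∎

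### 6.2. The parameters

Suppose that only $b$ and $c$ change, and that the reference comes from a strictly complementary original solution. Let $\Delta$ denote the change from the original instance to the perturbed one. Then

$$v^Tz^*=-\Delta x^T\Delta s=\Delta b^T\Delta y-\Delta c^T\Delta x-\Delta x^TH\Delta x.$$

We may thus take for $g$ any positive upper bound on $\|\Delta b\|\,\|\Delta y\|+\|\Delta c\|\,\|\Delta x\|$. Reaching an absolute gap $\epsilon'\le g/2$ takes $O(\log(g/\epsilon'))$ stages. The method therefore keeps the feature of [16] that a smaller perturbation permits a later checkpoint.

The original solution need not be strictly complementary. Take $B=\{j:x_j^0>0\}$ and $v_j=\max\{w_j^0,\alpha\}$ for some $\alpha>0$. If $\|w^*-w^0\|_1\le\beta$, then (2.2b) holds with $\Gamma=1+\beta/(n\alpha)$. The number of exceptional indices is at most $\#\{j:w_j^0<\alpha\}+2\beta/\alpha$.

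If $r$ is unknown, we can try $r=1,2,4,\dots$, abandoning each run when it exceeds its operation bound. We accept the first output that satisfies the first three inequalities in (3.1). This costs an extra factor of at most $O(L)$.

### 6.3. Relating the strategies

The exceptional indices cannot in general be read from the old solution, or from the constraints that the old basis violates. Consider

$$\min\ x_n\quad\text{s.t. } x_1-x_n=b_1,\quad x_i-2x_n=b_i\ \ (1<i<n),\quad x\ge0.$$

When every $b_i=1$, the solution has $x=(1,\dots,1,0)$ and $s=(0,\dots,0,1)$, so every $v_j=1$. Now change every $b_i$ to $-1$. The old basis violates all $n-1$ of its sign constraints by the same amount. Yet the new solution, $x=(0,1,\dots,1)$ and $s=(1,0,\dots,0)$, is $(2,1,2)$-close. The example also shows that closeness does not require a small perturbation.

The strategies of [16] need only stored vectors, make no assumption like (2.2a), and allow small perturbations of $A$ of any rank. Ours needs stored matrices, and in exchange it inverts no new matrix of order larger than $O(r+\ell)$. Computing the checkpoints takes one inversion and one product per bit of accuracy, which is comparable to the cold start of [9]. They then serve every perturbed instance that is close to the same reference.

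For large $r$, fast matrix multiplication can be used instead. Suppose that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations. Splitting into blocks of order $r+\ell$, we can form all the matrices in Lemma 4.2, and also $W_1W_2^T$, in $O(n^2(r+\ell)^{\omega-2})$ operations. The terms involving $\rho$ then disappear from section 5.2, and a stage costs

$$O\big(N^2L^5+n^2(r+\ell)^{\omega-2}\big).$$

For bounded $\Gamma$, this never exceeds the cold-start cost $n^\omega$ by more than logarithmic factors.

## 7. Conclusions

With stored inverses, a linear or convex quadratic program can be reoptimized in $\tilde O(n^2+nr^2)$ operations per bit. This holds when the matrices change by bounded rank, the formerly positive variables have bounded average growth, and at most $r$ of them fall below half their old values. For dense data with $m$ proportional to $n$, and $r\le\sqrt n$, the cost is nearly linear in the size of the instance.

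Several questions remain. We have not analyzed rounding errors, and the constants are far from practical. The bound does not benefit from sparsity or from $m\ll n$, and it gives no saving for a full-rank perturbation of $A$. We also do not know whether the growth condition (2.2b) can be waived on $r$ unknown indices. Finally, it would be natural to replace the term $nr^2$ by the cost of solving an instance in $r$ variables.
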